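# Imitation and Lifetime Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals in an infinite population repeatedly choose among $K$ actions with unknown payoff distributions on $[0,1]$. After each choice they observe the action and payoff of one random other individual. We put no bound on memory and allow any horizon or discount factor. With two actions, an imitation rule that uses one extra bit keeps expected regret, summed over all rounds, at or below $1/2$. This is the minimax regret of the first choice alone, so the rule attains equilibrium minimax regret exactly. For all sufficiently large $K$, equilibrium minimax regret is attained by searching until a first success is seen and imitating thereafter. In both cases regret is maximized by a decision-problem with deterministic payoffs. For the remaining values of $K$ we show that imitation is within an additive constant of the best symmetric rule.

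## 1 Introduction

People who do not know what to do often copy someone who has done well. This paper asks how much is lost by such behavior when one could instead remember everything and plan ahead.

We use the environment of Schlag (1998, 2004). Members of an infinite population repeatedly choose among the same actions. Payoffs are random and lie in $[0,1]$. Between choices each individual sees the action and payoff of one random other. Nobody has a prior. Instead each individual selects a rule that minimizes her maximal regret, taking the behavior of the others as given.

Schlag (2004) introduced this equilibrium concept and showed that it supports imitation. His result has three restrictions: (a) regret is evaluated separately in each round, (b) rules recall only the previous round, and (c) there are two actions. He leaves discounting open, points out that the bound on memory matters, and proposes more actions as a topic for future research. Restrictions (a) and (b) both favor simple behavior. One might therefore expect a patient individual with perfect recall to need something far more elaborate than imitation.

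We remove (a) and (b) and solve the resulting problem exactly, both for two actions and for all sufficiently large numbers of actions. In each case one simple rule works for every horizon and every discount factor.

With two actions the first choice is a blind guess, so maximal regret is at least $1/2$. We show that *all later rounds together need add nothing to this value* (Proposition 4). In the worst case an individual is as well off as if she were told the better action after round one. For comparison, an isolated individual has minimax regret of order $\sqrt T$ over $T$ rounds.

The rule that achieves this is imitative from round three on. When two different actions have performed equally well, the individual keeps her own action if it was confirmed by her previous observation and otherwise switches. In the infinite population of Schlag (2004) the treatment of such ties has no effect on regret. Once it depends on one remembered bit, it gives an advantage to the more popular action. Maximal regret in round $n$ then falls exponentially, whereas it is at least $1/(4n)$ under every symmetric rule with a single round of memory. For each discount factor below one, the rule also attains equilibrium minimax regret in all sufficiently large finite populations.

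With $K$ actions the natural benchmark is the problem in which one action always pays 1 and all others always pay 0. Here the number of informed individuals roughly doubles in each round, so total regret is about $\log_2K$. Consider the rule that tries new actions until a first success is seen and imitates thereafter. For large $K$ we show that *no decision-problem yields more regret than this noiseless one, over any horizon* (Proposition 9). Consequently the rule attains equilibrium minimax regret, and no other symmetric rule would serve the population better.

Why does noise not hurt? Under imitation the share of the best action grows by the factor $1+r$ in a round with regret $r$. Slow learning therefore comes with small losses, and a doubling of the share costs the most when $r$ is close to 1. This observation yields the order of magnitude. Most of our work goes into the exact comparison, in which no additive constant may be lost.

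The logarithmic accounting just described is familiar from multiplicative weights (Arora et al., 2012). Celis et al. (2017) and Lazarsfeld and Alistarh (2023) apply it to cooperative imitation in finite populations, and the latter obtain regret bounds that do not grow with the horizon. Su et al. (2018) prove convergence for a rule in which, as in ours, only individuals who have not yet settled on an action experiment. These papers do not determine exact minimax values or equilibria. For an isolated individual with two actions, Schlag (2003) obtains exact solutions when the discount factor is small or intermediate. For the lower bound of order $\sqrt T$ see Auer et al. (2002). The use of popularity in social learning goes back at least to Ellison and Fudenberg (1993), and our extra bit is related to the majority protocol of Angluin et al. (2008).

Two limits should be stated at the outset. Our threshold for a large number of actions is very large, and between three actions and this threshold we only show that imitation is within 2 of the best symmetric rule. Moreover, we construct equilibria but do not show that they are unique.

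Section 2 describes the environment. Section 3 defines regret and derives the lower bound. Section 4 treats two actions and Section 5 treats many, each ending with alternative scenarios. Section 6 concludes.

## 2 Decision Problems and Rules

There are $K\ge2$ actions. A *decision-problem* $\psi$ assigns to each action $j$ a payoff distribution on $[0,1]$ with mean $\pi_j$. All individuals face the same $\psi$ in rounds $n=1,2,\dots$, and payoffs are drawn independently across individuals and rounds. After each round an individual learns her own payoff, together with the action and payoff of one random other individual in that round. She has *seen* an action if she has chosen or observed it.

A *rule* specifies a choice after each history and may use private random numbers. It is *symmetric* if the behavior it induces does not depend on the labels of the actions. It has a *single round of memory* if the mixed action in round $n+1$ depends only on $n$ and on the two actions and payoffs of round $n$.

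Unless stated otherwise the population is infinite. Formally, when the others use rule $g$, each observed individual is a new independent copy of someone who uses $g$ among others using $g$. This defines play recursively. The *ancestry* of a choice consists of the individual's earlier choices, the choices she has observed, and the ancestries of the latter. The ancestry of a choice in round $n$ contains $2^n-2$ choices. Their payoffs and the private random numbers determine that choice.

The rules we construct convert each own or observed payoff $x$ into a *success* with probability $x$ and into a *failure* otherwise. This is the linearization used by Schlag (2003, 2004). Action $j$ then succeeds with probability $\pi_j$, so only the means matter.

The *imitation step* prescribes switching to the observed action if and only if it succeeded and the own action failed. Suppose own and observed action are independent with distribution $q$, and let $\bar\pi=\sum_jq_j\pi_j$. After the imitation step, action $j$ is chosen with probability

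$$q_j+(1-\bar\pi)q_j\pi_j-q_j(1-\pi_j)\bar\pi=q_j(1+\pi_j-\bar\pi).\tag{1}$$

This is the dynamic generated by proportional imitation (Schlag, 1998).

## 3 Patient Decision-Making under Regret

### 3.1 Minimax Regret

Suppose an individual uses $h$ and the others use $g$. Her *regret* $r_n(h,g,\psi)$ in round $n$ is $\max_j\pi_j$ minus her expected payoff in that round. Schlag (2004) calls this interim-regret. We write $r_n$ when all use the same rule and the context is clear.

A *time preference* is a sequence $1=w_1\ge w_2\ge\dots\ge0$. This covers discounting, finite horizons and the undiscounted infinite sum. *Lifetime regret* is

$$R_w(h,g,\psi)=\sum_nw_n\,r_n(h,g,\psi).$$

As in Berry and Fristedt (1985) and Schlag (2004), rules are selected before the first round. The rule $f$ *attains equilibrium minimax regret* if

$$\sup_\psi R_w(f,f,\psi)\le\sup_\psi R_w(h,f,\psi)\quad\text{for all rules }h.$$

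It is *efficient* if $\sup_\psi R_w(f,f,\psi)\le\sup_\psi R_w(g,g,\psi)$ for all symmetric rules $g$. Neither comparison restricts memory.

### 3.2 The Noiseless Benchmark

Let $\psi^j$ be the decision-problem in which action $j$, the *needle*, always pays 1 and all other actions always pay 0.

The *search rule* is defined as follows. An individual is *searching* as long as she has seen no success and some action is still unseen. While searching she chooses uniformly among the unseen actions. If she has seen all actions without a success, she chooses once uniformly among all $K$ actions. Every other choice is made by the imitation step.

Let $q_n^*$ be the probability of choosing the needle in round $n$ when all use the search rule. Put

$$r_n^*=1-q_n^*,\qquad V_T=\sum_{n\le T}r_n^*,\qquad L=\log_2K.$$

Following Savage (1951), we bound maximal regret from below by means of a prior.

**Lemma 1** *(i) If $g$ is symmetric then $\frac1K\sum_jr_n(h,g,\psi^j)\ge r_n^*$ for every rule $h$ and every $n$.*

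*(ii) Suppose a symmetric rule $f$ satisfies*

$$\sum_{n\le T}r_n(f,f,\psi)\le V_T\quad\text{for all }T\text{ and }\psi.\tag{2}$$

*Then for every time preference, $f$ attains equilibrium minimax regret and is efficient. Its maximal lifetime regret is $\sum_nw_nr_n^*$.*

**Proof.** For (i), draw the needle uniformly and use induction on $n$. By the claim for $h=g$, the others choose the needle in each round $k<n$ with some probability $p_k\le q_k^*$. By symmetry they choose the remaining actions equally often.

An individual surrounded by users of the search rule can reproduce such observations. When she observes the needle in round $k$, she replaces it with probability $1-p_k/q_k^*$ by a failure of a uniformly drawn other action. So we may assume that $g$ is the search rule.

She can also reproduce the history generated by $h$ while always trying an unseen action until she sees a success. Whenever $h$ prescribes an action whose payoff she knows, she supplies that payoff herself. After a success she knows the needle. Before a success her posterior is uniform on the unseen actions. Hence it does not matter which unseen actions she tries, and in round $n$ the prescription of the search rule is at least as good as that of $h$. This proves (i).

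For (ii), each set $\{n:w_n>t\}$ is an initial segment of the rounds. Integrating (2) over $t\in[0,1)$ gives $R_w(f,f,\psi)\le\sum_nw_nr_n^*$. Now apply (i). ■

**Lemma 2** *The sequence $r_n^*$ is nonincreasing, and $\min\{T,L\}-2\le V_T\le L$.*

**Proof.** Whoever chooses or observes the needle chooses it next. So $q_{n+1}^*\ge q_n^*(1+r_n^*)\ge q_n^*2^{r_n^*}$. As $q_1^*=1/K$, this gives monotonicity and the upper bound.

A choice in round $n$ and its ancestry amount to $2^n-1$ successive guesses at a uniformly placed needle. Hence $q_n^*\le2^n/K$ and $V_T\ge T-2^{T+1}/K$. This expression is at least $T-2$ for $T\le L$. At $T=\lfloor L\rfloor$ it is at least $L-2$, because $t+2^{1-t}\le2$ on $[0,1]$. ■

## 4 Two Actions

### 4.1 Preliminaries

Let the actions be $A$ and $B$. Here $V_T=1/2$ for all $T$. We say that a success of an action *recommends* that action and that a failure recommends the other one. The *confirmation rule* is as follows.

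- In round one choose each action with probability $1/2$.
- In round two choose the action recommended by the own outcome of round one. Be *confirmed* if and only if the observed outcome recommended the same action.
- After any round $n\ge2$ in which own and observed action coincide, keep the action and be confirmed.
- After any round $n\ge2$ in which they differ, choose the successful action if exactly one succeeded. Otherwise there is a *tie*: keep the own action if confirmed and switch if not. In either case be unconfirmed in the next round.

So after own payoff $x$ and payoff $y$ of a different observed action, a confirmed individual switches with probability $(1-x)y$. An unconfirmed one switches with probability $1-x(1-y)$. Each of these two behaviors satisfies the conditions for rounds three and later in Proposition 3 of Schlag (2004). The new feature is the bit that selects between them.

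Assume $\pi_A\ge\pi_B$ and write

$$a=1-\pi_A,\quad b=\pi_B,\quad p=\frac{a+b}2,\quad \Delta=\pi_A-\pi_B=1-2p,\quad t=2p(1-p).$$

Two different actions tie with probability $\tau=2p-2ab$. Since $0\le ab\le p^2$, we have $t\le\tau\le2p$.

For $n\ge2$ let $e_n$ be the probability of choosing $B$ in round $n$. The two recommendations of round one are independent and each equals $B$ with probability $p$. So $e_2=p$. As a convention we also set $e_1=p$. Then in every round $n\ge2$ an individual is confirmed and chooses $B$ with probability $e_{n-1}^2$. She is confirmed and chooses $A$ with probability $(1-e_{n-1})^2$. With $u=e_{n-1}$ and $x=e_n$ we obtain

$$
\begin{aligned}
e_{n+1}&=x^2+2x(1-x)ab+\tau\left[u^2(1-x)+\big(1-x-(1-u)^2\big)x\right]\\
&=x-\Delta x(1-x)-\tau\left[(1-u)^2x-u^2(1-x)\right].
\end{aligned}\tag{3}
$$

The first two terms in the last line are the dynamic (1). The third is the effect of the bit. We compare (3) with versions of (1) that run at other speeds.

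**Lemma 3** *Let $0<p<1/2$, $\sigma_1=0$ and $\sigma_n\in[0,1]$. Define $x_1=p$ and $x_{n+1}=x_n-\sigma_nx_n(1-x_n)$. For $n\ge2$ put $u=x_{n-1}$, $\sigma=\sigma_{n-1}$ and*

$$d_n=\frac{1-u}{1+\sigma u}-\frac{u}{1-\sigma+\sigma u}=\frac{u(1-u)}{x_n(1-x_n)}\Big[1-2u-\sigma\big(u^2+(1-u)^2\big)\Big].\tag{4}$$

*(i) If $d_n\ge0$ and $\sigma_n\le\Delta+td_n$ for all $n\ge2$, then $e_n\le x_n$ for all $n$.*

*(ii) Let $\omega(u)=u/(1-u)$. If $\omega(u)\le(1-\sigma)\omega(p)$ then $d_n\ge\Delta$.*

**Proof.** Let $F(u,x)$ be the right side of (3). On $[0,1]^2$,

$$F_x=1-\Delta+2\Delta x-\tau\big(u^2+(1-u)^2\big)\ge2p-\tau\ge0,\qquad F_u=2\tau\big((1-u)x+u(1-x)\big)\ge0.$$

We have $x_n=u(1-\sigma+\sigma u)$ and $1-x_n=(1-u)(1+\sigma u)$. Thus both expressions in (4) equal $(1-u)^2/(1-x_n)-u^2/x_n$. Consequently

$$F(x_{n-1},x_n)=x_n-(\Delta+\tau d_n)x_n(1-x_n)\le x_{n+1},$$

and (i) follows by induction.

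For (ii), $1-d_n$ is the sum of $u(1+\sigma)/(1+\sigma u)$ and $u/(1-\sigma+\sigma u)$. Applying $\omega$ to these two numbers gives $(1+\sigma)\omega(u)$ and $\omega(u)/(1-\sigma)$. Both are at most $\omega(p)$, so $1-d_n\le2p$. ■

### 4.2 Equilibria

**Proposition 4** *Let $K=2$ and assume that all individuals use the confirmation rule.*

*(a) In every decision-problem, $\sum_{n=1}^\infty r_n\le1/2$.*

*(b) For every time preference the rule attains equilibrium minimax regret and is efficient, with maximal lifetime regret $1/2$.*

*(c) In every decision-problem, $r_n\le\frac12(8/9)^{n-2}$ for all $n\ge2$.*

Here the lower bound $1/2$ comes from round one alone. So the value cannot be improved by asymmetric rules, by larger samples or by communication. Part (a) also has a Bayesian reading. Whatever her prior, an individual can add at most $1/2$ to her expected lifetime payoff by deviating.

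**Proof.** If $p=1/2$ there is no regret. If $p=0$ then $e_n=0$ for $n\ge2$. So let $0<p<1/2$.

Consider (a). Since $r_1=\Delta/2=1/2-p$, we have to show that $\Delta\sum_{n\ge2}e_n\le p$. Put $s=\Delta(1+t)$ and note that

$$1-s=(1-\Delta)^2(1+\Delta/2)=6p^2-4p^3.$$

We apply Lemma 3 with $\sigma_3=\Delta$ and $\sigma_n=s$ for all other $n\ge2$. It suffices to check that $d_3\ge0$ and that $d_n\ge\Delta$ for $n\ne3$.

By (4), $d_2=\Delta$, and $d_3$ has the sign of $\Delta-s(1-t)=\Delta t^2$. For later rounds we use

$$\omega(x_{n+1})=\omega(x_n)\Big(1-\frac{\sigma_n}{1+\sigma_nx_n}\Big).$$

Since $sp\le t$, we have $s/(1+sp)\ge\Delta$ and hence $\omega(x_3)\le(1-\Delta)\omega(p)$. Lemma 3(ii) gives $d_4\ge\Delta$. Moreover,

$$\omega(x_4)\le\omega(p)(1-\Delta)(1-\Delta+\Delta^2p)=\omega(p)(1-\Delta)^2(1+\Delta^2/2)\le(1-s)\omega(p).$$

As $x_n$ is nonincreasing, $d_n\ge\Delta$ for all $n\ge5$. Therefore $e_n\le x_n$.

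Next we sum the $x_n$. From $1-x_{n+1}=(1-x_n)(1+\sigma_nx_n)$ we get $\sum_{n\ge2}\ln(1+\sigma_nx_n)\le-\ln(1-p)$. Let $\lambda=1+p/2+0.55p^2$. Then $-\ln(1-p)\le p\lambda$, because the series $\frac13+\frac p4+\frac{p^2}5+\dots$ is at most $8\ln2-5<0.55$. Using $y\le(1+y/2)\ln(1+y)$ for $y\ge0$ and $\sigma_nx_n\le sp$, we find

$$s\sum_{n\ge2}x_n=\sum_{n\ge2}\sigma_nx_n+\Delta tx_3\le p\lambda\Big(1+\frac{sp}2\Big)+\Delta tx_3.$$

It remains to bound the right side by $p(1+t)$. After subtracting $p$ and dividing by $p^2$, this requirement reads

$$\tfrac12+0.55p+\tfrac12s\lambda+2(1-p)\Delta\frac{x_3}p\le2(1-p).\tag{5}$$

We have

$$(1+t)\lambda=1+2.5p-0.45p^2+0.1p^3-1.1p^4\le1+2.5p.$$

Also $x_3=p^2[1+2p(1-p)(3-2p)]\le2.1p^2$, since $2p(1-p)(3-2p)$ is maximal at $p=(5-\sqrt7)/6$, where it is below $1.06$. So the right side of (5) exceeds the left side by at least

$$1-7p+15.1p^2-8.4p^3=8.4\big(p-\tfrac13\big)^2\big(\tfrac12-p\big)+\frac{159p^2-98p+16}{30}.$$

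The last quadratic has negative discriminant, so this expression is positive. This proves (a). Part (b) follows from Lemma 1.

For (c) we apply Lemma 3 with $\sigma_n=\beta_n/4$ for $n\ge2$, where $\beta_n=1-2x_n$. Then

$$\beta_{n+1}=\beta_n\,\frac{9-\beta_n^2}8\le\frac98\beta_n.$$

The conditions of Lemma 3(i) hold for $n=2$ because $d_2=\beta_2=\Delta$. For $n\ge3$, (4) gives $d_n\ge\frac34\beta_{n-1}$. Since $\Delta+t=1-2p^2\ge\frac12$, it follows that $\Delta+td_n\ge\frac38\beta_{n-1}\ge\sigma_n$. Finally, for $n\ge2$,

$$\frac{x_{n+1}}{\beta_{n+1}}=\frac{x_n}{\beta_n}\cdot\frac{8-\beta_n-\beta_n^2}{9-\beta_n^2}\le\frac89\cdot\frac{x_n}{\beta_n}.$$

Hence $r_n\le\Delta x_n/\beta_n\le p\,(8/9)^{n-2}$. ■

### 4.3 Alternative Scenarios

#### 4.3.1 A Single Round of Memory

Among symmetric rules the extra bit cannot be dropped.

**Proposition 5** *Let $K=2$ and assume that all use the same symmetric rule with a single round of memory. Then $\sup_\psi\sum_nr_n\ge\ln2$, and $\sup_\psi r_n\ge1/(4n)$ for each $n$.*

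**Proof.** Consider payoffs in $\{0,1\}$ with $\pi_A=1-p$ and $\pi_B=p<1/2$. Every recommendation is wrong with probability $p$, independently of the action that produced it. So the data of a round are four independent binary signals about which action is better: two actions and two recommendations. Under a symmetric rule, each of the two actions is chosen next with probability at least the Bayes error of these signals under equal prior weights.

Let $x_2=p$ and $x_{n+1}=x_n-\Delta x_n(1-x_n)$. We claim that each action has probability at least $x_n$ in round $n$. For $n=2$ the actions carry no information, and the two recommendations have Bayes error $p$. If the claim holds for $n$, the two actions are garblings of signals with error $x_n\le p$. With such signals it is optimal to follow them when they agree and otherwise to follow a recommendation. The resulting error is $x_n^2+2x_n(1-x_n)p=x_{n+1}$, which proves the claim.

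As $x_n\to0$, we obtain $\sum_nr_n\ge\sum_{n\ge2}\ln(1+\Delta x_n)=-\ln(1-p)$. Now let $p\to1/2$. Moreover $x_n\ge\frac12-\frac{n\Delta}4$, so $\Delta=1/n$ gives $r_n\ge1/(4n)$ for $n\ge2$. The case $n=1$ is clear. ■

#### 4.3.2 Finite Populations

Now let there be $N$ individuals. In each round each of them observes one of the other $N-1$, drawn uniformly and independently.

**Proposition 6** *Let $K=2$ and $w_n=\delta^{n-1}$ with $\delta<1$. If $N$ is sufficiently large given $\delta$, the confirmation rule attains equilibrium minimax regret, with maximal lifetime regret $1/2$.*

**Proof.** Round one gives the lower bound $1/2$ for any rule. We prove the upper bound.

Own and observed action are exchangeable. So for $n\ge2$ we have $e_n=\Pr(\text{both }B)+\frac12\Pr(\text{they differ})$. When they differ, $B$ is chosen next with probability at most $a+b=2p$. Hence $e_{n+1}\le e_n$ if $p\le1/4$. Choices in round two are independent, so $e_3\le5p^2$. For $p\le p_0:=(1-\delta)^2/5$, lifetime regret is therefore at most

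$$\frac12-p+\delta p+\frac{5p^2}{1-\delta}\le\frac12.$$

For $p>p_0$, Proposition 4(a) bounds lifetime regret in the infinite population by $\frac12-(1-\delta)p_0$. Trace back the observations in the ancestry of a choice in round $n$. Except with probability at most $4^n/(N-1)$, each of them involves a new individual, and then the choice is distributed as in the infinite population. So the two lifetime regrets differ by at most $\sum_n\delta^{n-1}\min\{1,4^n/(N-1)\}$. This bound does not depend on $\psi$ and tends to zero as $N\to\infty$. ■

## 5 Many Actions

### 5.1 Preliminaries

We return to the infinite population. In the benchmark a share $y$ of the best action grows to $y(2-y)$ through imitation, and search adds an inflow. Noise may reduce both. The next lemma shows that slower imitation is always paid for by lower current regret, and it bounds the cost of a smaller inflow.

**Lemma 7** *Let $c_1>0$ and $0\le c_n\le c_n^*$. Define $y_1^*=c_1^*$, $y_1=J_1=c_1$ and*

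$$y_{n+1}^*=y_n^*(2-y_n^*)+c_{n+1}^*,\qquad y_{n+1}=y_n(2-y_n)+c_{n+1},\qquad J_{n+1}=J_n(1+r_n)+c_{n+1}.$$

*Assume that $y_n^*\le1$, $r_n\ge0$ and $\gamma_n:=1-J_n-r_n\ge0$ for all $n$. Then $J_n\le y_n\le y_n^*$ and*

$$\sum_{n\le T}r_n\le\sum_{n\le T}(1-y_n^*)+\frac32\sum_{n\le T}\frac{c_n^*-c_n}{y_n}-\frac17\sum_{n\le T:\,r_n\ge3/4}\gamma_n.$$

**Proof.** The ordering follows by induction, since $x(2-x)$ is increasing on $[0,1]$.

On $(0,1]$ define $U(x)=\sum_{k\ge0}(1-x)^{2^k}$. This function is convex and decreasing, and

$$U(x)=1-x+U(x(2-x)),\qquad -U'(x)\le\frac3{2x}.\tag{6}$$

For the inequality put $u=1-x$. The partial sums of $-U'$ satisfy $v_0=0$ and $v_{i+1}(u)=1+2uv_i(u^2)$. This recursion preserves the bound $v_i(u)\le\frac3{2(1-u)}-\frac13$, because $(2-u)(1+u)\le\frac94$.

Consider two sequences in $(0,1]$ with $x_n\le x_n'$ that from round $n$ on obey the same recursion $x_{k+1}=x_k(2-x_k)+b_k$, where $b_k\ge0$. By (6) and convexity,

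$$U(x_k)-U(x_k')\ge x_k'-x_k+U(x_{k+1})-U(x_{k+1}').$$

Summing gives

$$\sum_{k\ge n}(x_k'-x_k)\le U(x_n)-U(x_n').\tag{7}$$

Pass from $y^*$ to $y$ by replacing $c_n^*$ with $c_n$, successively for $n=1,\dots,T$. The $n$-th replacement lowers the $n$-th term from $y_n+c_n^*-c_n$ to $y_n$. By (6) and (7),

$$\sum_{n\le T}(y_n^*-y_n)\le\frac32\sum_{n\le T}\frac{c_n^*-c_n}{y_n}.$$

Pass from $y$ to $J$ in the same way, one round at a time. By (7) and convexity,

$$\sum_{n\le T}(y_n-J_n)\le\sum_{n\le T}\lambda_n,\qquad\text{where }\lambda_n=U\big(J_n(1+r_n)\big)-U\big(J_n(2-J_n)\big).$$

The function $r\mapsto r+U(J_n(1+r))$ is convex and equals $U(J_n)$ at both ends of $[0,1-J_n]$. Hence $\lambda_n\le\gamma_n$. By (6) we also have $\lambda_n\le\frac32\gamma_n/(1+r_n)$, which is at most $\frac67\gamma_n$ if $r_n\ge\frac34$. Inserting these bounds into $\sum r_n=\sum(1-J_n)-\sum\gamma_n$ proves the claim. ■

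Now let all individuals use the search rule. Let action 1 be a best action and assume $\pi_1>0$, as otherwise there is no regret. For round $n$ we use the following notation.

- $q_{n,j}$ is the probability of choosing $j$. We write $q_n=q_{n,1}$ and $\bar\pi_n=\sum_jq_{n,j}\pi_j$.
- $m_n$ is the probability of searching and choosing action 1, and $I_n=q_n-m_n$.
- $z_n$ is the probability that the search ends with this round and no success has been seen.

A star denotes the value in $\psi^1$. In particular $q_1^*=m_1^*=1/K$ and $q_{n+1}^*=q_n^*(2-q_n^*)+m_{n+1}^*$.

**Lemma 8** *Let $K\ge16$.*

*(i) $I_{n+1}\ge(1+r_n)(I_n+\pi_1m_n)+z_n/K$ for all $n$.*

*(ii) If $n\le K/4$ then $m_n\le2/K$, $q_{n+1,j}\le2q_{n,j}+2/K$ and $q_{n,j}\le2^{n+1}/K$.*

*(iii) There is a round $n_0$ with $n_0\pi_1\le2$ and $I_{n_0+1}\ge1/(32K)$.*

*(iv) $r_n\le r_1+3/\sqrt K$ for all $n$.*

**Proof.** (i) If everybody applied the imitation step, action 1 would have share $q_n(1+r_n)$. Only searchers who see two failures behave differently. Those among them who chose action 1 have mass at most $(1-\pi_1)m_n$. Unsuccessful searches that end add $z_n/K$. This gives (i). In particular $I_n$ is nondecreasing.

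(ii) Up to round $n+1$ a searcher chooses among at least $K/2$ actions. Everybody else repeats her own or the observed action. The last bound follows by induction.

(iii) If $\pi_1<1/K$, take $n_0=K$. A search lasts at most $K$ rounds, so it ends without a success with probability at least $(1-1/K)^{2K}\ge1/16$. Now use (i).

If $\pi_1\ge1/K$, take $n_0=\lceil1/(16\pi_1)\rceil$. We may assume $I_{n_0+1}<1/K$, so that $q_n\le3/K$ for $n\le n_0$. The probability of seeing a success or action 1 before round $n\le n_0$ is then at most $2(n_0-1)(\pi_1+3/K)\le1/2$. Hence $m_n\ge1/(2K)$, and (i) gives $I_{n_0+1}\ge n_0\pi_1/(2K)\ge1/(32K)$.

(iv) Let $S_n$ be the probability of searching in round $n$ and $\mu_n$ the expected payoff conditional on searching. Put $Y_n=\bar\pi_n-S_n\mu_n$. By (1) the imitation step does not lower the average payoff. Removing the searchers who see two failures, and using concavity of $x(1-x)$, we get

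$$Y_{n+1}\ge\bar\pi_n-(1-\bar\pi_n)S_n\mu_n(1-\mu_n)=Y_n+\mu_nS_n\big[1-(1-\mu_n)(1-\bar\pi_n)\big].$$

So $Y_n$ is nondecreasing, and $Y_{n+1}\ge Y_n+\mu_n(S_n-S_{n+1})$ for $n<K/2$.

Let $\nu=\lceil\sqrt K\rceil$ and $\mu=\bar\pi_1-2/\sqrt K$. We may assume $\mu>0$. For $n\le\nu$ a searcher has seen at most $2\sqrt K$ actions, so $\mu_n\ge\mu$. It follows that $Y_n\ge\mu(1-S_n)$ and $\bar\pi_n\ge\mu$. For $n>\nu$,

$$\bar\pi_n\ge Y_\nu\ge\mu-\mu(1-\mu)^{\nu-1}\ge\mu-1/\nu.\qquad■$$

### 5.2 Equilibria

**Proposition 9** *There is a constant $K_0$ such that the following holds for all $K\ge K_0$.*

*(a) If all use the search rule then $\sum_{n\le T}r_n\le V_T$ for every $T$ and every decision-problem.*

*(b) For every time preference the search rule attains equilibrium minimax regret and is efficient. Its maximal lifetime regret is $\sum_nw_nr_n^*$. When $w_n\equiv1$ this value lies between $\log_2K-2$ and $\log_2K$.*

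The constant $K_0$ does not depend on the time preference. An isolated individual with horizon $T\ge K$ has maximal regret of order at least $\sqrt{KT}$, caused by noisy problems with small differences in means (Auer et al., 2002). In the population such problems do no more harm than the benchmark. Notice also that the opportunity to free ride on the search of others does not prevent efficiency.

**Proof.** Part (b) follows from (a) and Lemmas 1 and 2. For (a), measure the distance to $\psi^1$ by

$$\varepsilon=a+b,\qquad\text{where }a=1-\pi_1\text{ and }b=\frac1{K-1}\sum_{j\ge2}\pi_j.$$

Then $r_1=(1-1/K)(1-\varepsilon)$. Throughout the proof, constants and the meaning of "large $K$" do not depend on $\psi$ or $T$.

*Step 1: Problems with $\varepsilon\ge50/L$.* For large $K$, Lemma 8(iv) gives $r_n\le\rho:=1-48/L$ for all $n$. If $T\le\lfloor L\rfloor$, Lemma 2 implies

$$V_T\ge\frac T{\lfloor L\rfloor}V_{\lfloor L\rfloor}\ge T\Big(1-\frac2{\lfloor L\rfloor}\Big)\ge T\rho,$$

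so (a) holds for such $T$.

The function $r/\log_2(1+r)$ is increasing. At $r=1$ it has value 1 and derivative $1-1/(2\ln2)>1/4$. So $r_n\le(1-12/L)\log_2(1+r_n)$ for large $K$. By Lemma 8(i) and (iii), the first $n_0$ rounds contribute regret at most 2, and $\prod_{n>n_0}(1+r_n)\le32K$. Hence

$$\sum_nr_n\le2+(1-12/L)(L+5)\le L-5.$$

By Lemma 2 this proves (a) for $T>\lfloor L\rfloor$.

From now on let $\varepsilon<50/L$. Then $\varepsilon$ and $\bar\pi_1\le\varepsilon+1/K$ tend to zero as $K$ grows. Define

$$D_n=\max\{0,\,r_n^*-r_n\},\qquad s_n=\max\{0,\,m_n^*-\pi_1m_n\}.$$

*Step 2: The basic inequality.* Apply Lemma 7 with $c_n^*=m_n^*$ and $c_n=m_n^*-s_n$, so that $y_n^*=q_n^*$. By Lemma 8(i) and induction, $J_n\le I_n+\pi_1m_n\le q_n\le1-r_n$, as the lemma requires. Since $J_n\le q_n^*$, we have $\gamma_n\ge D_n$. Since $\pi_1\ge1/2$, we have $1-y_n\le\exp(-2^{n-2}/K)$ and hence $1/y_n\le1+4K2^{-n}$. Therefore

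$$\sum_{n\le T}r_n-V_T\le\frac32\sum_{n\le T}(1+4K2^{-n})s_n-\frac17\sum_{n\le T:\,r_n\ge3/4}D_n.\tag{8}$$

*Step 3: A coupling.* Generate a choice in round $n$ together with its ancestry in $\psi^1$. Mark each of the $2^n-2$ outcomes independently, with probability $a$ if the action is 1 and with probability $\pi_j$ if it is $j\ge2$. A mark indicates that this action would have had the opposite outcome in $\psi$. If nothing is marked, the same private random numbers generate the same ancestry and the same choice in $\psi$. So the two laws are within total variation distance $2^n\varepsilon$.

Now condition on an event in $\psi^1$ that is invariant under permutations of actions $2,\dots,K$. At each place in the ancestry these actions remain equally likely, so each outcome is still marked with probability at most $\varepsilon$. Apply this to the events that define $q_n^*$ and $m_n^*$, and use $\pi_1\ge1-\varepsilon$. This gives

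$$q_n\ge(1-2^n\varepsilon)q_n^*,\qquad s_n\le2^n\varepsilon\,m_n^*.\tag{9}$$

Put $\ell=\lfloor L\rfloor-5$. In $\psi^1$ an individual searches in round $n\ge2$ with probability $(1-q_{n-1}^*)^2\le\exp(-2^{n-1}/K)$. Thus

$$\sum_{n>\ell}2^nm_n^*\le\sum_{n\ge2}\frac{2^{n+1}}Ke^{-2^{n-1}/K}+\sum_{n>K/4}2^ne^{-2^{n-1}/K},$$

which is bounded uniformly in $K$. As $K2^{-n}\le32$ for $n>\ell$, (9) shows that these rounds contribute at most a constant times $\varepsilon$ to the first sum on the right of (8).

*Step 4: The inflow in rounds $n\le\ell$.* We claim that

$$Ks_n\le\sum_{k<n}D_k+5n\varepsilon.\tag{10}$$

Let $Z$ be the sequence of actions and outcomes of others observed before round $n$. Let $\mathcal A$ be the set of such sequences that contain only failures of actions other than 1. For $z\in\mathcal A$, consider a searcher who observes $z$ and whose own trials of actions $j\ge2$ all fail. Let $H(z)$ be the probability that she first tries action 1 in round $n$. Set $H=0$ outside $\mathcal A$. Then $m_n^*=E^*H(Z)$.

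In $\psi$, each of her earlier trials is a success of some $j\ge2$ with probability at most $2b$. Whatever these trials were, she chooses action 1 in round $n$ with probability at most $2/K$. Hence

$$m_n\ge EH(Z)-4(n-1)\varepsilon/K.$$

On $\mathcal A$ we have $(1-2n/K)/K\le H\le1/(K-2n)$. So $H$ differs from $\mathbf 1_{\mathcal A}/K$ by at most $4n/K^2$. By the total variation bound in Step 3,

$$E^*H(Z)-EH(Z)\le\frac{\Pr^*(Z\in\mathcal A)-\Pr(Z\in\mathcal A)}K+\frac{8n2^n\varepsilon}{K^2}.$$

The last term is at most $n\varepsilon/K$, since $2^n\le K/32$.

Observations are independent across rounds, and $\sum_{j\ge2}q_{k,j}(1-\pi_j)\ge r_k$ with equality in $\psi^1$. Therefore

$$\textstyle\Pr^*(Z\in\mathcal A)-\Pr(Z\in\mathcal A)\le\prod_{k<n}r_k^*-\prod_{k<n}r_k\le\sum_{k<n}D_k.$$

Together with $(1-\pi_1)m_n\le2\varepsilon/K$, these bounds prove (10).

*Step 5: Collecting terms.* By Step 3 and (10), the first sum on the right of (8) is at most a constant times

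$$\varepsilon+\sum_{k\le\min\{T,\ell\}}2^{-k}D_k.$$

Let $\kappa$ be the first round with $r_\kappa<3/4$, or $\kappa=\infty$ if there is none. For large $K$ we have $\kappa\ge2$. Suppose that $\kappa\le\min\{T,\ell\}$. Since $1-r_k=a+\bar\pi_k$, Lemma 8(ii) gives

$$\tfrac14<1-r_\kappa\le2(1-r_{\kappa-1})+2\bar\pi_1.$$

So $1-r_{\kappa-1}\ge1/9$ for large $K$. As $q_{\kappa-1}^*\le1/32$, we get $D_{\kappa-1}\ge1/16$, and hence

$$\sum_{k\ge\kappa}2^{-k}D_k\le16\cdot2^{-(\kappa-1)}D_{\kappa-1}.$$

Thus the terms with $k\ge\kappa$ can be dropped at the price of a larger constant. In all cases (8) yields, for an absolute constant $C$,

$$\sum_{n\le T}r_n-V_T\le C\varepsilon+\sum_{k\le T,\ k<\kappa}\Big(C2^{-k}-\frac17\Big)D_k.\tag{11}$$

*Step 6: The first rounds.* We claim that for each fixed $k$ and all large $K$,

$$\varepsilon/4\le r_k^*-r_k\le2^{k+2}\varepsilon.\tag{12}$$

We start from the identity

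$$r_k^*-r_k=q_k-q_k^*+\sum_{j\ge2}q_{k,j}(a+\pi_j).$$

By Step 3 and Lemma 8(ii), $-2^{2k+1}\varepsilon/K\le q_k-q_k^*\le2^k\varepsilon$. The probability of seeing a success or a given action $j$ before round $k$ is at most

$$2\sum_{i<k}(\bar\pi_i+q_{i,j})\le2^{k+2}(\bar\pi_1+1/K),$$

which tends to zero. So $3/(4K)\le q_{k,j}\le2^{k+1}/K$ for large $K$. Since $\sum_{j\ge2}(a+\pi_j)=(K-1)\varepsilon$, (12) follows. In particular $r_k\to1$, so $\kappa$ exceeds any fixed number when $K$ is large.

Choose $k_1$ with $C2^{-k_1}\le1/14$, and then $k_2$ with $(k_2-k_1)/56\ge C+4Ck_1$. Take $K$ so large that (12) holds for all $k\le k_2$ and $\kappa>k_2$. If $T\le k_2$ then (a) follows directly from (12).

If $T>k_2$, use (11). The terms with $k\le k_1$ sum to at most $4Ck_1\varepsilon$. Each term with $k_1<k\le k_2$ is at most $-\varepsilon/56$. All later terms are nonpositive. So the right side of (11) is nonpositive, which proves (a). ■

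**Remark 10** *(Any Number of Actions) Call "plain imitation" the rule that chooses uniformly in round one and then always applies the imitation step. By (1) it satisfies $\prod_n(1+r_n)\le K$. Hence $\sum_{n\le T}r_n\le\min\{T,L\}\le V_T+2$. By the argument of Lemma 1, for every $K$ and every time preference, neither a deviation nor another symmetric rule can lower its maximal lifetime regret by more than 2.*

### 5.3 Alternative Scenarios

#### 5.3.1 No Experimentation

The restriction to large $K$ was needed only to control the inflow from search. It disappears if new actions can be learned only from others.

**Proposition 11** *Assume that after round one an individual can choose only actions she has seen. Then for every $K\ge2$ and every time preference, plain imitation attains equilibrium minimax regret and is efficient. Its maximal lifetime regret is $\sum_nw_n(1-1/K)^{2^{n-1}}$.*

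**Proof.** Apply Lemma 7 with $c_1=c_1^*=1/K$ and $c_n=c_n^*=0$ for $n\ge2$. By (1), $J_n$ is the share of a best action. We obtain $\sum_{n\le T}r_n\le\sum_{n\le T}(1-1/K)^{2^{n-1}}$.

Conversely, draw the needle uniformly. Let the others use a symmetric rule that chooses it with probability $p_k$ in round $k$. An individual can choose the needle in round $n$ only if she chose it in round one or has observed it. So she misses it with probability at least $(1-1/K)\prod_{k<n}(1-p_k)$. The same bound applies to the others, so by induction it is at least $(1-1/K)^{2^{n-1}}$. Conclude as in Lemma 1(ii). ■

#### 5.3.2 Larger Samples

Allow experimentation again, and let each individual observe $M\ge2$ independently drawn others after each round. In the benchmark, total regret can now be reduced to $\log_{M+1}K+O(1)$. This no longer describes the worst case.

**Proposition 12** *Let $K\to\infty$ with $2\le M\le K^{o(1)}$. Then the infimum of $\sup_\psi\sum_nr_n$ over symmetric rules with unrestricted memory is $(1+o(1))\ln K$. An imitation rule with a single round of memory that uses two observations guarantees $\sum_nr_n\le\ln K$.*

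So a second observation lowers the value from about $\log_2K$ to about $\ln K$, and within the stated range further observations do not change the leading term. As in Huang et al. (2024) and Brandl (2025), the speed of learning is limited by the strength of a single signal. Their bounds concern the long run decay of mistakes, while ours concerns the phase in which the best action is rare.

**Proof.** For the upper bound we use a sequential rule in the spirit of Schlag (1999). Choose uniformly in round one. Afterwards keep the own action if it succeeded. Otherwise adopt the first observed action if it succeeded, and the second observed action if not. The share of a best action is multiplied in round $n$ by

$$1+r_n(2-\bar\pi_n)\ge1+r_n+r_n^2\ge e^{r_n}.$$

Hence $\sum_nr_n\le\ln K$.

For the lower bound fix a symmetric rule and $\Delta\in(0,1)$, and put $\theta=1/(1-\Delta)$. Let action $j$ always pay 1. Let every other action pay 1 with probability $1-\Delta$ and 0 otherwise. Let $P_j$ be the law of an individual's history through round $n$, and let $p_k$ be the probability of choosing $j$ in round $k$. Let $P_0$ be the law of her history when observed actions are uniform and every action pays 1 with probability $1-\Delta$ and 0 otherwise.

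Order the entries of a history by rounds, with the own choice first in each round. Let $E_j$ be the event that $j$ is never observed after its first appearance. Each observed action is independent of all earlier entries. So $E_j$ fails under $P_j$ with probability at most $2M^2(\sum_{k\le n}p_k)^2$.

On $E_j$, either $j$ is never observed and contributes at most $n$ payoffs, or it is observed once, in some round $k$, and contributes at most $n-k+1$ payoffs. As $Kp_1=1$, in both cases

$$\frac{dP_j}{dP_0}\le\Big(\frac K{K-1}\Big)^{Mn}K\max_{k\le n}p_k\theta^{n-k+1}.$$

Under $P_0$ the probabilities of choosing the various actions in round $n+1$ sum to one. Averaging over $j$ therefore gives

$$p_{n+1}\le\Big(\frac K{K-1}\Big)^{Mn}\max_{k\le n}p_k\theta^{n-k+1}+2M^2\Big(\sum_{k\le n}p_k\Big)^2.$$

Fix $\lambda>\theta$ and $\eta\in(0,1)$. Suppose that $\lambda^n\le K^{1-\eta}$ and that $p_k\le\lambda^{k-1}/K$ for all $k\le n$. Then for large $K$,

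$$p_{n+1}\le\frac{\lambda^{n-1}}K\Big[\theta\Big(\frac K{K-1}\Big)^{Mn}+2M^2n^2K^{-\eta}\Big]\le\frac{\lambda^n}K.$$

By induction $p_n\le K^{-\eta}$ in the first $\lfloor(1-\eta)\ln K/\ln\lambda\rfloor$ rounds. Each of these rounds has regret at least $\Delta(1-K^{-\eta})$, uniformly over rules. Divide by $\ln K$ and let $K\to\infty$. Then let $\eta\to0$, $\lambda\to\theta$ and $\Delta\to0$. Since $\Delta/\ln\theta\to1$, the claim follows. ■

## 6 Conclusion and Outlook

The case for imitation under minimax regret does not rest on myopia or on short memory. With two actions, and with sufficiently many, a simple rule built on the imitation step is a minimax response to itself among all rules and for all time preferences. No symmetric rule gives the population lower maximal regret. In both cases that regret equals the cost of locating the best action when payoffs contain no noise.

We conjecture that for every $K$ some symmetric rule satisfies (2). Our proofs do not cover $3\le K<K_0$, where search and confirmation may have to be combined. It is also open whether there are symmetric equilibria with a higher value, and which rule results when memory is unrestricted but maximal regret is minimized separately in each round.
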